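# A Short Convergence Proof for Three-Operator Splitting with Stale Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient evaluations dominate the cost of many non-linear optimal transport solvers, which makes it attractive to use each gradient several times. Lindbäck, Alvarez-Melis and Johansson (2026) proved that three-operator splitting converges at rate $O(1/\sqrt{k})$ on convex problems when a gradient is reused at most $\tau$ times and the stepsize is below $2/(L(\tau+1)^2)$. We prove their theorem by summing a one-step inequality, with no induction on the delay and no theory of averaged operators. The proof keeps the full stepsize range and recovers their quasi-nonexpansiveness constant exactly. It applies unchanged to arbitrary bounded delays, and so covers the parallel variant whose convex analysis they left open.

## 1 INTRODUCTION

Optimal transport (OT) compares two distributions by finding a cheapest coupling between them. In applications such as point-cloud registration and graph alignment, the cost of a coupling is non-linear. For probability vectors $p\in\mathbb R^m$ and $q\in\mathbb R^n$, this leads to the problem

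$$\min_{\gamma\in\mathcal T(p,q)}\ \ell(\gamma),\qquad \mathcal T(p,q)=\{\gamma\in\mathbb R_+^{m\times n}:\gamma1_n=p,\ \gamma^\top1_m=q\},\tag{1}$$

with a smooth loss $\ell$. Lindbäck, Alvarez-Melis and Johansson (2026), abbreviated LAJ below, solve (1) by three-operator splitting (TOS) with stale gradients. Their main guarantee, and the subject of this paper, is the convex rate in their Theorem 2, together with the descent properties in their Proposition 1 and Theorem 1.

### Analytical challenges

**Dependence on the past.** A step that uses an old gradient is not a function of the current iterate alone. LAJ group all steps that share a gradient into one operator and analyze it by induction on their number. The induction starts from the averagedness of the Davis–Yin operator and tunes two Young inequalities at each level. It produces the recursion $\eta_t=\rho L/2+1/(2-\eta_{t-1})$, which needs a second induction and derivative estimates.

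**Recovering function values.** The rates concern individual steps, which the grouped operator hides. To reach them, LAJ strengthen the operator inequality with two more terms and then estimate the objective separately.

We avoid both difficulties by working with individual steps throughout. First, a stale gradient costs at most a multiple of the squared length of the last $\tau+1$ steps, while each step gains its own squared length. Comparing total cost with total gain gives the stepsize condition. Second, the same sum contains the function values, so the rate follows by picking its smallest term. Third, the argument ignores the pattern of the delays, so it covers parallel gradient computations. We also give a brief proof of LAJ's non-convex guarantee, with a necessary correction to its diameter constant.

**Notation.** Norms are Euclidean, and $\iota_S$ is the indicator function of a set $S$. A function is $L$-smooth if its gradient is $L$-Lipschitz, where $L>0$. We write $\operatorname{prox}_{\rho f}(y)$ for the minimizer of $f+\|\cdot-y\|^2/(2\rho)$.

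## 2 RELATED WORKS

**Operator-splitting techniques.** TOS is due to Davis and Yin (2017). Aragón-Artacho and Torregrosa-Belén (2022) proved its convergence without averagedness, and at zero delay our proof of (7a) below is essentially theirs. The one-step inequality in Lemma 1 is standard; see Yurtsever et al. (2021, equation 13) and LAJ (Lemma 2). The first bound in Lemma 3 is the transportation formula of Monteiro and Svaiter (Svaiter, 2012, Lemma 2.8), also used by Giselsson (2021). Pedregosa and Gidel (2018) obtain ergodic rates for TOS through a saddle-point gap. Subtracting affine terms to center a splitting method is also a known device; see, e.g., Liu and Hu (2026).

**Asynchronous optimization.** Bounding a delay error by a window of recent steps is classical (Bertsekas and Tsitsiklis, 1989; Aytekin et al., 2016), and LAJ do so in their non-convex analysis (Lemma 11). Latafat and Patrinos (2018) prove quasi-Fejér monotonicity for delayed primal-dual methods, in a multi-agent model and under strong convexity. Our contribution is the observation that the window bound and the transportation formula together replace LAJ's convex analysis, with no loss in its stated conclusions. Theirs is the only earlier proof of these conclusions that we know of.

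## 3 THREE-OPERATOR SPLITTING

TOS minimizes $f+g+h$ over $\mathbb R^d$, where $f$ and $g$ are closed, convex and proper and $h$ is $L$-smooth. We rely on two textbook facts. First, the proximal map is nonexpansive, and $x=\operatorname{prox}_{\rho f}(y)$ if and only if $y-x\in\rho\,\partial f(x)$ (Bauschke and Combettes, 2011). Second, if $h$ is also convex, then for all $v,w$,

$$\frac1{2L}\|\nabla h(v)-\nabla h(w)\|^2\le h(v)-h(w)-\langle\nabla h(w),v-w\rangle\le\frac L2\|v-w\|^2\tag{2}$$

(Nesterov, 2004, Theorem 2.1.5).

### 3.1 Three-operator splitting with delays

Given $y_0$, a stepsize $\rho>0$ and integer delays $0\le\delta_j\le\min\{j,\tau\}$, the method is

$$\begin{aligned}x_j&=\operatorname{prox}_{\rho f}(y_j),\qquad \hat x_j=x_{j-\delta_j},\\ z_j&=\operatorname{prox}_{\rho g}\big(2x_j-y_j-\rho\nabla h(\hat x_j)\big),\\ y_{j+1}&=y_j+z_j-x_j.\end{aligned}\tag{3}$$

Our indices for $x$ and $z$ are one lower than LAJ's. Given the last update, the two proximal steps are equivalent to

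$$y_j-x_j\in\rho\,\partial f(x_j),\qquad x_j-y_{j+1}-\rho\nabla h(\hat x_j)\in\rho\,\partial g(z_j).\tag{4}$$

We denote the residual by $r_j=\|z_j-x_j\|=\|y_{j+1}-y_j\|$.

LAJ's operator $T^{(\sigma)}$ maps $y_0$ to $y_{\sigma+1}$ when the delays are $0,1,\dots,\sigma$, so that one gradient serves $\sigma+1$ steps. The Davis–Yin operator is $T_{\rm DY}=T^{(0)}$. Their convex results concern the iteration

$$Y_{k+1}=T^{(\tau_k)}Y_k,\qquad Y_0=y_0,\qquad 0\le\tau_k\le\tau.\tag{5}$$

This is (3) with $\delta_{j+1}\in\{0,\delta_j+1\}$, observed each time the gradient is refreshed.

For problem (1), take $f=\iota_{[0,1]^{m\times n}}$ and $h=\ell$, and let $g$ be the indicator of the two marginal constraints. The transport plans are then $\gamma_j=x_j$.

## 4 CONVERGENCE GUARANTEES

We state the results here and prove them in Appendix A.

**The convex case.** As in LAJ, assume that $h$ is convex, that $\operatorname{Fix}T_{\rm DY}\ne\emptyset$, and that

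$$\theta:=\frac{\rho L(\tau+1)^2}{2}<1.$$

Fix any $y^\star\in\operatorname{Fix}T_{\rm DY}$, and put $x^\star=\operatorname{prox}_{\rho f}(y^\star)$ and $R=\|y_0-y^\star\|$. At this fixed point, (4) reads

$$a:=(y^\star-x^\star)/\rho\in\partial f(x^\star),\qquad b:=-a-\nabla h(x^\star)\in\partial g(x^\star).$$

Define the objective error and the gap by

$$E(x,z)=f(x)+g(z)+h(x)-(f+g+h)(x^\star),\qquad \Gamma(x,z)=E(x,z)-\langle b,z-x\rangle.\tag{6}$$

Adding the subgradient inequalities for $a$, $b$ and $\nabla h(x^\star)$ gives $\Gamma\ge0$. In particular, $x^\star$ minimizes $f+g+h$. The convex guarantees rest on the following estimate.

**Proposition 1.** *Let $\kappa=(1+\theta)/(1-\theta)$. For every $N\ge1$, the iterates (3) satisfy*

$$\|y_N-y^\star\|^2+(1-\theta)\sum_{j<N}r_j^2\le R^2,\tag{7a}$$

$$\sum_{j<N}\big(r_j^2+2\rho\,\Gamma(x_j,z_j)\big)\le\kappa R^2.\tag{7b}$$

The first inequality yields LAJ's Proposition 1 and Theorem 1, with the same constant.

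**Theorem 1.** *Let $\nu=\dfrac{1-\theta}{\tau+1}=\dfrac{2-L(\tau+1)^2\rho}{2(\tau+1)}$. For all $y$ and all $0\le\sigma\le\tau$,*

$$\|T^{(\sigma)}y-y^\star\|^2\le\|y-y^\star\|^2-\nu\|T^{(\sigma)}y-y\|^2.\tag{8}$$

*Along (5), $\operatorname{dist}(Y_k,\operatorname{Fix}T_{\rm DY})$ is nonincreasing and $\sum_k\|Y_{k+1}-Y_k\|^2\le R^2/\nu$.*

The second inequality yields the main theorem.

**Theorem 2.** *Let $c_1=\sqrt\kappa$, $c_2=\sqrt\kappa\,\|b\|$ and $c_3=\kappa/(2\rho)$. Among any $k\ge1$ distinct steps of (3), there is a step $j$ at which both*

$$\|x_j-z_j\|\le\frac{c_1R}{\sqrt k}\qquad\text{and}\qquad|E(x_j,z_j)|\le\frac{c_2R}{\sqrt k}+\frac{c_3R^2}{k}.$$

*For any $\epsilon>0$, both quantities are below $\epsilon$ once $k>c_4\epsilon^{-2}$, where $c_4=(1+c_1R+c_2R+c_3R^2)^2$.*

LAJ's Theorem 2 is the case in which one selects the last inner step of each of the first $k$ iterations of (5). Their statement describes the constants as depending on $\tau$, $\rho$ and $L$. In their proof, $c_2$ also involves $R$ and $\|a\|+\|\nabla h(x^\star)\|$, which is at least $\|b\|$. Our $c_2$ needs only $\|b\|$, and Appendix B shows that this dependence cannot be dropped.

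Specializing to OT recovers LAJ's Corollary 1.

**Corollary 1.** *Under the assumptions above, apply (3) to problem (1), whose optimal value is $\ell^\star$. If $k>(m+n)c_4\epsilon^{-2}$, then some $j<k$ satisfies*

$$\big(\|\gamma_j1_n-p\|^2+\|\gamma_j^\top1_m-q\|^2\big)^{1/2}<\epsilon,\qquad\ell(\gamma_j)<\ell^\star+\epsilon.$$

The same estimates give a faster rate for averages, as well as convergence of the whole sequence.

**Corollary 2.** *The averages $\bar x,\bar z$ of $x_j,z_j$ over $0\le j<N$ satisfy*

$$\|\bar x-\bar z\|\le\frac{2R}{N},\qquad|E(\bar x,\bar z)|\le\frac{2\|b\|R+c_3R^2}{N}.$$

*Moreover, $y_j$ converges to a fixed point of $T_{\rm DY}$, and $x_j$ and $z_j$ converge to a common minimizer.*

**The non-convex case.** We now drop the assumptions of the convex case. The next result follows the argument of Yurtsever et al. (2021), which LAJ adapted to delays.

**Theorem 3.** *Let $f=\iota_A$ and $g=\iota_B$, where $A$ and $B$ are closed convex sets that intersect, and let $h$ be $L$-smooth. Suppose $\Delta>0$ bounds $\|x-v\|$ for all $x\in A$ and $v\in A\cap B$. Put*

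$$G=\sup_{x\in A}\|\nabla h(x)\|,\qquad M=G+L\Delta\tau,\qquad D=\operatorname{dist}(y_0,A\cap B)+\Delta,$$

*and assume $M>0$. If $K>8D^6\Delta^{-3}\epsilon^{-3}$ and $\rho=\Delta K^{-2/3}/(2M)$, then for every $v\in A\cap B$,*

$$\frac1K\sum_{j<K}r_j<\epsilon,\qquad\frac1K\sum_{j<K}\langle\nabla h(x_j),x_j-v\rangle<\frac32M\epsilon.$$

LAJ's Theorem 3 has $10$ in place of $8$ and $\operatorname{diam}(A\cap B)$ in place of $\Delta$. Their proof bounds $\|x_j-v\|$ by that diameter, although $x_j$ need not lie in $B$. Appendix B gives a counterexample to that version. For problem (1) one can take $\Delta=\sqrt{mn}$, so their $O(\epsilon^{-3})$ complexity for OT stands.

### Parallel gradient computations

In LAJ's parallel scheme (their equation 11), a round consists of $\sigma+1$ steps. These use the gradient at the starting point of the previous round, while the next gradient is being computed. If the first round uses $\nabla h(x_0)$, the scheme is an instance of (3) with delays at most $2\sigma+1$. Theorem 2 and both corollaries therefore apply to it on convex problems whenever

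$$\rho<\frac{1}{2L(\sigma+1)^2}.$$

## 5 CONCLUDING REMARKS

The proof shows where the factor $(\tau+1)^2$ in the stepsize comes from: each delay error involves at most $\tau+1$ residuals, and each residual enters at most $\tau+1$ errors. The refresh-or-reuse pattern matters only in Theorem 1, where a fresh gradient lets the estimate restart. The rates need only a bound on the delays.

## A CONVERGENCE GUARANTEES

Write $u_j=\nabla h(\hat x_j)$ and $s_j=r_j+\|x_j-\hat x_j\|$, and set $r_i=0$ for $i<0$. The first two lemmas do not require $h$ to be convex.

**Lemma 1 (one step).** *If $f(0)=g(0)=0$, then*

$$\|y_{j+1}\|^2+r_j^2+2\rho\big(f(x_j)+g(z_j)+\langle u_j,z_j\rangle\big)\le\|y_j\|^2.$$

*Proof.* Test the two subgradients in (4) at the origin, and use $y_j-x_j=y_{j+1}-z_j$:

$$\begin{aligned}\rho\big(f(x_j)+g(z_j)+\langle u_j,z_j\rangle\big)&\le\langle y_{j+1}-z_j,x_j\rangle+\langle x_j-y_{j+1},z_j\rangle\\&=\langle y_{j+1},y_j-y_{j+1}\rangle\\&=\tfrac12\big(\|y_j\|^2-\|y_{j+1}\|^2-r_j^2\big).\qquad\square\end{aligned}$$

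**Lemma 2 (delay window).** *We have $\|x_j-\hat x_j\|\le\sum_{i=1}^\tau r_{j-i}$ and*

$$\sum_{j<N}s_j^2\le(\tau+1)^2\sum_{j<N}r_j^2.$$

*Proof.* Nonexpansiveness gives $\|x_j-\hat x_j\|\le\|y_j-y_{j-\delta_j}\|\le\sum_{i=1}^\tau r_{j-i}$. By Cauchy–Schwarz, $s_j^2\le(\tau+1)\sum_{i=0}^\tau r_{j-i}^2$. On summing over $j$, each residual appears at most $\tau+1$ times. $\square$

### A.1 The convex case

**Centering.** Replace $f$, $g$ and $h$ by the functions

$$\begin{aligned}x&\mapsto f(x^\star+x)-f(x^\star)-\langle a,x\rangle,\\ x&\mapsto g(x^\star+x)-g(x^\star)-\langle b,x\rangle,\\ x&\mapsto h(x^\star+x)-h(x^\star)-\langle\nabla h(x^\star),x\rangle,\end{aligned}$$

and replace $(x_j,z_j,y_j)$ by $(x_j-x^\star,z_j-x^\star,y_j-y^\star)$. Subtracting the identities $y^\star-x^\star=\rho a$ and $x^\star-y^\star-\rho\nabla h(x^\star)=\rho b$ from (4) shows that the new iterates obey (3) for the new functions. The quantities $r_j$, $s_j$ and $L$ are unchanged.

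In these coordinates, $f$, $g$ and $h$ are nonnegative and vanish at the origin, $\nabla h(0)=0$, and $\|y_0\|=R$. Since $a+b+\nabla h(x^\star)=0$ in the original coordinates, the gap in (6) becomes $f(x_j)+g(z_j)+h(x_j)$. We use the centered coordinates in Lemma 3 and in the proof of Proposition 1.

**Lemma 3 (stale gradient).** *For every $j$,*

$$\langle u_j,z_j\rangle\ge-\frac L4s_j^2\qquad\text{and}\qquad\langle u_j,z_j\rangle\ge h(x_j)-\frac L2s_j^2.$$

*Proof.* Drop the index $j$. The lower bound in (2), the upper bound in (2) and Young's inequality give, respectively,

$$\begin{aligned}\langle u,\hat x\rangle&\ge h(\hat x)+\tfrac1{2L}\|u\|^2,\\ \langle u,x-\hat x\rangle&\ge h(x)-h(\hat x)-\tfrac L2\|x-\hat x\|^2,\\ \langle u,z-x\rangle&\ge-\tfrac1{2L}\|u\|^2-\tfrac L2r^2.\end{aligned}$$

Their sum proves the second claim, because $\|x-\hat x\|^2+r^2\le s^2$.

By (2) we also have $h(\hat x)\ge\|u\|^2/(2L)$, so the first line gives $\langle u,\hat x\rangle\ge\|u\|^2/L$. As $\|z-\hat x\|\le s$,

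$$\langle u,z\rangle\ge\tfrac1L\|u\|^2-\|u\|s\ge-\tfrac L4s^2.\qquad\square$$

**Proof of Proposition 1.** Sum Lemma 1 over $j<N$. Using $f,g\ge0$, the first bound of Lemma 3 and then Lemma 2, we get

$$\|y_N\|^2+\sum_{j<N}r_j^2\le R^2+\frac{\rho L}2\sum_{j<N}s_j^2\le R^2+\theta\sum_{j<N}r_j^2.$$

This is (7a). With the second bound of Lemma 3 instead, the same sum gives

$$\sum_{j<N}\Big(r_j^2+2\rho\big(f(x_j)+g(z_j)+h(x_j)\big)\Big)\le R^2+2\theta\sum_{j<N}r_j^2.$$

By (7a), the right side is at most $R^2+2\theta R^2/(1-\theta)=\kappa R^2$. This is (7b). $\square$

**Proof of Theorem 1.** Run (3) from $y_0=y$ with delays $0,1,\dots,\sigma$. By Cauchy–Schwarz,

$$\|T^{(\sigma)}y-y\|^2\le(\tau+1)\sum_{j\le\sigma}r_j^2,$$

so (7a) with $N=\sigma+1$ gives (8). Now apply (8) at $y=Y_k$. Taking the infimum over $y^\star$ shows that the distance is nonincreasing, and summing over $k$ gives the last claim. $\square$

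**Proof of Theorem 2.** The terms in (7b) are nonnegative, so among any $k$ of them one is at most $\kappa R^2/k$. At that step,

$$r_j\le c_1R/\sqrt k\qquad\text{and}\qquad\Gamma(x_j,z_j)\le c_3R^2/k.$$

By (6), $|E(x_j,z_j)|\le\|b\|r_j+\Gamma(x_j,z_j)$, which proves the objective bound. Since $1/k\le1/\sqrt k$, both bounds are at most $\sqrt{c_4/k}$. $\square$

This completes the proof of the main theorem.

**Proof of Corollary 1.** The matrix $z_j$ has marginals $p$ and $q$. For $W=x_j-z_j$, Cauchy–Schwarz gives $\|W1_n\|^2+\|W^\top1_m\|^2\le(m+n)r_j^2$. Also, $E(x_j,z_j)=\ell(\gamma_j)-\ell^\star$. Apply Theorem 2 with tolerance $\epsilon/\sqrt{m+n}$. $\square$

**Proof of Corollary 2.** We have $\bar z-\bar x=(y_N-y_0)/N$, whose norm is at most $2R/N$ by (7a). Convexity of $\Gamma$ and (7b) give $\Gamma(\bar x,\bar z)\le c_3R^2/N$. The objective bound follows from (6).

For every fixed point $y^\star$, Lemmas 1 and 3, applied after centering, give

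$$\|y_{j+1}-y^\star\|^2\le\|y_j-y^\star\|^2+\tfrac{\rho L}2s_j^2.$$

Since $\sum_js_j^2<\infty$ by Lemma 2 and (7a), the sequence $\|y_j-y^\star\|$ converges. Nonexpansiveness of $\operatorname{prox}_{\rho g}$ gives

$$\|T_{\rm DY}y_j-y_j\|\le r_j+\rho L\|x_j-\hat x_j\|\to0.$$

By continuity, any cluster point of the bounded sequence $(y_j)$ is therefore a fixed point. Choosing it as $y^\star$ yields $y_j\to y^\star$, and hence $x_j,z_j\to x^\star$. $\square$

### A.2 The non-convex case

**Proof of Theorem 3.** Translate so that $v=0$. Then $\|x_j\|\le\Delta$ and $\|y_0\|\le D$. Let $\bar r$ and $S$ denote the two averages in the theorem. We have

$$\langle u_j,z_j\rangle\ge\langle\nabla h(x_j),x_j\rangle-Gr_j-L\Delta\|x_j-\hat x_j\|.$$

Insert this in Lemma 1 and average over $j<K$. The first part of Lemma 2 and Jensen's inequality give

$$\bar r^2+2\rho(S-M\bar r)\le D^2/K.\tag{9}$$

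Put $\eta=D^2/(\Delta K^{1/3})$, so that $2\eta<\epsilon$. Since $D\ge\Delta$, we have $2\rho M\le\eta$, $2\rho M\Delta\le\eta^2$ and $D^2/K\le\eta^2$. As $S\ge-M\Delta$, (9) implies $\bar r^2\le\eta\bar r+2\eta^2$, and so $\bar r\le2\eta$. Using (9) again,

$$S\le M\bar r+\frac{D^2}{2\rho K}=M(\bar r+\eta)\le3M\eta.\qquad\square$$

## B EXAMPLES CONCERNING THE CONSTANTS

These examples are not used in the proofs.

**The constant $c_2$ in Theorem 2.** On $\mathbb R$, take $f=\iota_{\{0\}}$, $h=0$ and $g(z)=\beta z+z^2/(2\rho)$ with $\beta>0$. Then $y^\star=-\rho\beta$ and $b=\beta$. Starting from $y_0=y^\star-1$ gives $R=1$, $x_j=0$ and $z_j=2^{-j-1}$. Thus $E(x_j,z_j)\ge\beta2^{-j-1}$. Letting $\beta\to\infty$ rules out any bound in terms of $k$, $\tau$, $\rho$, $L$ and $R$ alone.

**The constant $\Delta$ in Theorem 3.** Let $K$ be large, and put $\phi=K^{-1/2}$ and $\mu=e^{i\phi}\cos\phi$. In $\mathbb C\times\mathbb R$, take

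$$A=[-K,K]\times[0,1],\qquad B=e^{i\phi}\mathbb R\times[0,1],$$

so that $\operatorname{diam}(A\cap B)=1$. Let $y_0=0$ and $\tau=0$, and let $h$ depend only on the first real coordinate, with $G=1$. With $\Delta$ replaced by $1$, the stepsize is $\rho=K^{-2/3}/2$. The theorem, with either constant $8$ or $10$, would then give $\bar r<3K^{-1/3}$.

The last coordinate of the iterates stays zero. Writing $w_j=-h'(x_j)$, the iteration for $j<K$ is

$$x_j=\operatorname{Re}y_j,\qquad y_{j+1}=\mu(y_j+\rho w_j),$$

since $|y_j|\le j\rho\le K$. Suppose first that $w_j=\cos j\phi$. Using $\cos^K\phi\ge1/2$, we get, for $K/2\le N<K$ and large $K$,

$$|y_N|\ge\operatorname{Re}(e^{-iN\phi}y_N)=\rho\sum_{j<N}(\cos\phi)^{N-j}\cos^2j\phi\ge\frac\rho4\Big(N-\frac1{\sin\phi}\Big)\ge\frac{\rho K}{10}.$$

Since $r_N\ge|y_N|\sin\phi-\rho$, the average $\bar r$ is at least a constant multiple of $K^{-1/6}$. This exceeds $3K^{-1/3}$ for large $K$.

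It remains to realize such $w_j$ by a smooth $h$. The point $x_{j+1}$ is affine in $w_j$ with nonzero slope. We can therefore keep $w_0=1$ and perturb $w_1,w_2,\dots$ in turn within $[-1,1]$ so that $x_0,\dots,x_{K-1}$ are distinct and still $\bar r>3K^{-1/3}$. Let $-h'$ interpolate the pairs $(x_j,w_j)$ piecewise linearly, and extend it by constants. Then $h$ is $L$-smooth for some $L$, and $G=1$. Because $\tau=0$, the stepsize does not depend on $L$, so this $h$ generates the iterates above. Hence $\Delta$ cannot be replaced by $\operatorname{diam}(A\cap B)$.
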